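\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\var}{\mathsf{var}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\sfn}{\mathsf{sf}}
\newcommand{\CNF}{\mathsf{CNF}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{On Few Subterms and Polarity-Blind Orderings\\ for Hereditary CNF Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bova and Slivovsky showed that CNF classes with \emph{few subterms} have polynomial OBDD size. They applied this criterion to classes defined by incidence graphs, using variable orderings that are \emph{blind} to the polarities of the literals. We ask whether a hereditary class of incidence graphs can guarantee polynomial OBDD size in any other way. First, we prove that it cannot if clause size is bounded: polynomial OBDD size, few subterms, and the existence of good blind orderings are then all equivalent to logarithmic pathwidth. Second, we prove that it can in general. We construct a hereditary class whose CNFs of size $N$ have OBDD size $O(N^{12})$, although both their subterm width and the OBDD size achievable by blind orderings reach $N^{\Omega(\sqrt{\log\log N})}$. The separation rests on concentration of measure in the Hamming cube.
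\end{abstract}

\section{Introduction}

\noindent\textit{Motivation.}
Which properties of the incidence graph of a CNF guarantee a small ordered binary decision diagram (OBDD)? Bova and Slivovsky~\cite{BS14} proposed to classify bipartite graph classes in this respect, and gave a common explanation of the positive cases they considered. A class has \emph{few subterms} if each of its formulas has a variable ordering in which the assignments to any one prefix leave only polynomially many distinct residual CNFs. This implies polynomial OBDD size, and it holds for variable convex CNFs and for CNFs of bounded treewidth.

In both applications, as in the earlier treewidth bounds~\cite{FPV05,R14}, the ordering is obtained from the graph alone, and it works however the literals are signed. We call such orderings \emph{blind}. Polynomial OBDD size asks for less on two counts. The ordering may change with the polarities, and an OBDD may merge residual CNFs that are equivalent without being equal.

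For an individual formula these freedoms clearly help. A class defined by incidence graphs, however, contains every choice of polarities. If it is \emph{hereditary} (closed under induced subgraphs), as the classes in the hierarchy of~\cite{BS14} are, then an adversary may also delete any clauses and variables that make a formula easy. This suggests a converse to the criterion.

\begin{quote}
\emph{If all CNFs over a hereditary class of incidence graphs have polynomial OBDD size, must they have few subterms? Must there be good blind orderings?}
\end{quote}

We have not found these questions in the literature. The closest results are lower bounds that match, or nearly match, a graph layout parameter.
\begin{itemize}
\item Amarilli, Capelli, Monet, and Senellart~\cite{ACMS20} show that irredundant monotone CNFs have OBDD width exponential in their pathwidth, provided that both clause size and the number of occurrences of each variable are bounded.
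\item Razgon~\cite{R21} determines the OBDD size of monotone $2$-CNFs from an induced matching parameter, up to a logarithmic factor in the exponent. Capelli~\cite{C17} converts large induced matching width into lower bounds by adding a private variable to each clause, and deduces that beta acyclic CNFs can require exponential size.
\end{itemize}

\noindent\textit{Contribution.}
We show that both answers are positive for bounded clause size and negative in general.

\medskip\noindent\textbf{Result 1.}
For a hereditary class of incidence graphs with bounded clause size, polynomial OBDD size, few subterms, blind orderings, and logarithmic primal pathwidth are equivalent (Theorem~\ref{th:bounded}).

\medskip
No bound on the number of occurrences of a variable is assumed, so this settles the classification for all hereditary classes of bounded clause size. The additional ingredient, compared with~\cite{ACMS20}, is that polynomial OBDD size itself forces such a class to have sparse primal graphs.

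\medskip\noindent\textbf{Result 2.}
There is a hereditary class of incidence graphs over which every CNF of size $N$ has OBDD size $O(N^{12})$ (Theorem~\ref{th:upper}), but which contains infinitely many graphs with the following two properties, where $N$ is the number of edges (Theorem~\ref{th:lower}).
\begin{itemize}
\item The monotone CNF on the graph has subterm width $N^{\Omega(\sqrt{\log\log N})}$.
\item For every ordering, some choice of polarities makes the OBDD size under that ordering $N^{\Omega(\sqrt{\log\log N})}$.
\end{itemize}

This is our main result. It shows that the classification cannot be completed by the few subterms criterion, or by any method that lays out the incidence graph before looking at the signs. Even a list of $o(\sqrt{\log\log N})$ candidate orderings per graph does not give polynomial size. The separation is superpolynomial but far from exponential, and it concerns OBDD size rather than compilation time.

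The construction uses groups of $d$ clauses with nested variable sets, apart from one private variable per clause. However such a group is signed, fewer than $d$ variables suffice to detect all clashes between its clauses. Once these and the private variables are assigned, one residual clause subsumes the others. An ordering that knows the signs therefore has to look after only a few variables per group, whereas a blind ordering has to look after all of them. We place the groups on a power of the Hamming cube, where every sparse selection of edges has a small bisection although every bisection is crossed by a large matching.

This contrast between two kinds of expansion is known from work on vertex separators~\cite{FHL08,KLT22}. The exchange of quantifiers also has a precedent in Marx's separation of adaptive width from fractional hypertree width~\cite{M11}, where a decomposition adapts to domain sizes. Here the entire incidence graph is fixed and only the polarities vary.

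\medskip\noindent\textit{Organization.}
Section~\ref{sect:prel} fixes notation. Section~\ref{sect:bounded} treats bounded clause size. Section~\ref{sect:general} constructs the separating class and proves its upper and lower bounds. Section~\ref{sect:concl} lists the questions that remain.

\section{Preliminaries}\label{sect:prel}

Logarithms are binary and $[d]=\{1,\dots,d\}$. A CNF $F$ is a finite set of non-tautological clauses; $\var(F)$ is its set of variables and $\size(F)=\sum_{c\in F}|c|$. It is \emph{monotone} if all its literals are positive. For a partial assignment $f$, the CNF $F[f]$ results from removing the satisfied clauses and the falsified literals. The \emph{incidence graph} $\inc(F)$ joins each clause to its variables. The \emph{primal graph} joins two variables if they share a clause. The \emph{graph CNF} of a graph has a clause $\{u,v\}$ for each edge $uv$.

For a set $P$ of variables, let $\st(F,P)$ be the number of distinct CNFs $F[f]$ with $f\colon P\to\{0,1\}$, called \emph{subterms}. Let $\sfn(F,P)$ be the number of distinct Boolean functions they compute, called \emph{subfunctions}. Then
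\[
\sfn(F,P)\le\st(F,P)\le2^{|F|}.
\]
For a union of CNFs, either count is at most the product of the counts for the parts. Fixing variables, inside or outside $P$, cannot increase $\sfn(F,P)$.

We identify a prefix of a variable ordering $\sigma$ with its set of variables. The \emph{subterm width} of $F$ is the minimum over $\sigma$ of the maximum of $\st(F,P)$ over the prefixes $P$ of $\sigma$. A class has \emph{few subterms} if subterm width is bounded by a polynomial in formula size~\cite{BS14}. A \emph{$\sigma$-OBDD} is an OBDD that respects $\sigma$. If $w$ is the maximum of $\sfn(F,P)$ over the prefixes of $\sigma$, then the smallest $\sigma$-OBDD for $F$ has at least $w$ and at most $w|\var(F)|+2$ nodes~\cite{W00}. The \emph{OBDD size} of $F$ is the minimum over all $\sigma$.

The \emph{boundary} of $P$ in $F$ consists of the variables of $P$ that share a clause with a variable outside $P$. If it has $b$ elements, then
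\begin{equation}\label{eq:boundary}
\st(F,P)\le2^{b+1},
\end{equation}
since a subterm is determined by the values on the boundary and by whether a clause inside $P$ is falsified.

We use two facts about a graph of pathwidth $w$. It has an ordering in which every prefix contains at most $w$ vertices with a neighbor outside the prefix~\cite{K92}. Conversely, every ordering has a prefix joined to its complement by a matching of size at least $w/2$~\cite{R17}. A graph is \emph{$D$-degenerate} if each nonempty subgraph has a vertex of degree at most $D$. Equivalently, its vertices can be listed so that each has at most $D$ earlier neighbors.

Our bipartite graphs have a designated variable side and clause side, which isomorphisms respect. For a class $\cG$ of such graphs, $\CNF(\cG)$ contains the CNFs whose incidence graph is isomorphic to a member of $\cG$. A \emph{signing} of $G$ is a CNF with incidence graph $G$.

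\begin{definition}[Blind Orderings]
A class $\cG$ has \emph{blind orderings} if there is a polynomial $p$ such that each $G\in\cG$ has an ordering $\sigma$ of its variables under which every signing $F$ of $G$ has a $\sigma$-OBDD of size at most $p(\size(F))$.
\end{definition}

\section{Bounded Clause Size}\label{sect:bounded}

This section proves Result~1. We bound OBDD size from below when the primal graph is degenerate (Section~\ref{sect:degenerate}), and then show that degeneracy is automatic in the classes of interest (Section~\ref{sect:logpw}).

\subsection{Degenerate Primal Graphs}\label{sect:degenerate}

As in~\cite{BS14,ACMS20}, the aim is to isolate many independent binary clauses across a prefix.

\begin{lemma}\label{lem:degenerate}
Let $F$ be a monotone CNF whose clauses have between $2$ and $k$ literals, none containing another. Suppose that its primal graph is $D$-degenerate and has pathwidth $w$. Then $F$ has OBDD size at least $2^{\gamma w}$, where $\gamma=2^{-k(D+1)}/(4k)$. If $k=2$, one may take $\gamma=1/(8D+2)$.
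\end{lemma}

\begin{proof}
Given an ordering, choose a prefix $P$ and a matching $a_1b_1,\dots,a_mb_m$ in the primal graph with $a_i\in P$, $b_i\notin P$, and $m\ge w/2$. It suffices to restrict $F$ to $\bigwedge_{i\in I}(a_i\vee b_i)$ for some $I$ with $|I|\ge\gamma w$, because this formula has $2^{|I|}$ subfunctions at $P$.

Let $k=2$. The $2m$ endpoints span at most $2mD$ edges. Hence the graph on $[m]$ that joins two indices when an edge connects their matching edges has average degree at most $4D$. By Tur\'an's theorem it has an independent set $I$ of size at least $m/(4D+1)$. Set all variables other than $a_i,b_i$ ($i\in I$) to $1$.

For general $k$, choose clauses $c_i\supseteq\{a_i,b_i\}$. Each $c_i$ meets at most $k-2$ other matching edges. Tur\'an's theorem gives a set $I_0$ of at least $m/(2k)$ indices such that $c_i\cap\{a_j,b_j\}=\emptyset$ for distinct $i,j\in I_0$.

List the variables so that each has at most $D$ earlier neighbors, and let $R$ be a uniformly random set of variables. Keep $i\in I_0$ if $c_i\subseteq R$ and no variable of $c_i$ has an earlier neighbor in $R\setminus c_i$. This has probability at least $2^{-k-kD}$. Fix $R$ so that the set $I$ of kept indices has size at least $\gamma w$, and put $U=\bigcup_{i\in I}c_i$.

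Suppose that a clause $c$ is contained in $U$. Its last variable in the list lies in some $c_i$ with $i\in I$. Its other variables are earlier neighbors of that variable and lie in $R$, so they too lie in $c_i$. Thus $c=c_i$. Now set the variables outside $U$ to $1$, and those in $U$ other than $a_i,b_i$ ($i\in I$) to $0$. This is the required restriction.
\end{proof}

\subsection{Logarithmic Pathwidth}\label{sect:logpw}

We need two results on sparse graphs. For every $a$, each graph of sufficiently large average degree has a subgraph without $4$-cycles of average degree at least $a$~\cite{KO04}. A subgraph closed class in which $n$-vertex graphs have balanced separators of size $O(n^{2/3})$ has bounded average degree~\cite{LRT79}.

\begin{lemma}\label{lem:sparse}
Let $\cG$ be hereditary, with clause size at most $k$. If $\CNF(\cG)$ has polynomial OBDD size, then its primal graphs are $D$-degenerate for some constant $D$.
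\end{lemma}

\begin{proof}
Let $\cJ$ be the class of graphs whose graph CNF belongs to $\CNF(\cG)$. It is closed under subgraphs, since $\cG$ is hereditary.

\begin{claim}
The graphs in $\cJ$ have bounded average degree.
\end{claim}
\begin{proof}[Proof of Claim]
Let $J\in\cJ$ have $n$ vertices and no $4$-cycle. A graph without $4$-cycles and of minimum degree $\delta$ has more than $\delta(\delta-1)$ vertices, so $J$ is $O(\sqrt n)$-degenerate. Its graph CNF has OBDD size $n^{O(1)}$. By the case $k=2$ of Lemma~\ref{lem:degenerate}, $J$ has pathwidth $O(\sqrt n\log n)$, and hence a balanced separator of that size. So the members of $\cJ$ without $4$-cycles have bounded average degree by~\cite{LRT79}, and then all members do by~\cite{KO04}.
\end{proof}

Let $F\in\CNF(\cG)$, and let $U\subseteq\var(F)$ span $e$ edges of the primal graph. For each of these edges choose a clause containing both its ends. Take $R\subseteq U$ uniformly at random, and retain an edge if its ends are exactly the variables of its clause that lie in $R$. For some $R$, at least $2^{-k}e$ edges are retained. Their clauses are distinct. Together with the ends of the retained edges, these clauses induce in $\inc(F)$ the incidence graph of a graph CNF. The retained edges therefore form a member of $\cJ$, and the claim gives $e=O(|U|)$. As $U$ was arbitrary, the lemma follows.
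\end{proof}

\begin{theorem}\label{th:bounded}
For a hereditary class $\cG$ with bounded clause size, the following are equivalent.
\begin{enumerate}
\item $\CNF(\cG)$ has polynomial OBDD size.
\item The $n$-variable formulas in $\CNF(\cG)$ have primal pathwidth $O(\log n)$.
\item $\CNF(\cG)$ has few subterms.
\item $\cG$ has blind orderings.
\end{enumerate}
\end{theorem}

\begin{proof}
All signings of a graph have the same primal graph, so (2) implies (3) and (4) by inequality~\eqref{eq:boundary}. Each of (3) and (4) implies (1).

Assume (1), and let $F\in\CNF(\cG)$ have $n$ variables and primal pathwidth $w$. Let $F'$ be the monotone CNF formed by the inclusion maximal sets among the variable sets of the clauses of $F$ with at least two literals. Then $F'\in\CNF(\cG)$, it has size $n^{O(1)}$, and its primal graph is that of $F$ up to isolated vertices. Lemmas~\ref{lem:degenerate} and~\ref{lem:sparse} give $2^{\gamma w}\le n^{O(1)}$ for a constant $\gamma>0$, which is (2).
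\end{proof}

\section{Unbounded Clause Size}\label{sect:general}

This section proves Result~2. We define the class (Section~\ref{sect:class}), construct a good ordering from the polarities (Section~\ref{sect:upper}), and rule out few subterms and blind orderings (Section~\ref{sect:lower}).

\subsection{The Class}\label{sect:class}

Let $q$ be a positive even integer, and put
\[
d=q^2,\qquad n=2^d,\qquad L=2^{qn}.
\]
The $n$ elements of $\{0,1\}^d$ are called \emph{points}. Two distinct points are \emph{near} if their Hamming distance is at most $2q$.

\begin{definition}[The Graphs $G_q$]\label{def:graph}
The bipartite graph $G_q$ has the following parts.
\begin{itemize}
\item For each point $v$ and $i\in[d]$, a variable $x_{v,i}$, called a \emph{hub} of $v$.
\item For each ordered pair $(v,u)$ of near points and $i\in[d]$, a variable $y_{v,i,u}$, called a \emph{probe} with \emph{owner} $v$, \emph{row} $i$, and \emph{home} $u$.
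\item For each point $v$ and $i\in[d]$, a \emph{long clause} $c_{v,i}$, adjacent to $x_{v,i}$ and to all probes with owner $v$ and row at most $i$.
\item For each probe and each hub of its home, a \emph{wire}: a path from the probe to the hub through $L$ new \emph{inner} variables and $L+1$ new binary clauses.
\end{itemize}
The class $\cH$ consists of all induced subgraphs of the graphs $G_q$.
\end{definition}

The wires make it expensive to separate many probes from their homes. They are long so that small induced subgraphs fall apart into easy pieces.

The clauses of $G_q$ have distinct neighborhoods, so every choice of polarities gives a signing. Let $N$ be the number of edges of $G_q$, which is the size of each signing. There are at most $n^2d^2$ wires, and the long clauses account for at most $n^2d^2$ edges. Thus $N\le n^2d^2(2L+3)$, and
\begin{equation}\label{eq:size}
L\le N\le L^2,\qquad q^2\le\log\log N\le2q^2.
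\end{equation}

\subsection{Polynomial Size Compilability}\label{sect:upper}

Throughout this subsection $F\in\CNF(\cH)$ is fixed, and $\inc(F)$ is identified with an induced subgraph of some $G_q$. Let $W\subseteq F$ consist of the clauses on wires, and let $F_v\subseteq F$ consist of the long clauses $c_{v,i}$ that are present.

The \emph{stem} of a long clause is the set of its literals on probes. Two stems \emph{clash} on a variable if they contain it with opposite signs. List the probes of $F$ with owner $v$ by increasing row, breaking ties in a fixed way. Since $\inc(F)$ is an induced subgraph, the variables of each stem in $F_v$ form an initial segment of this list. Call a probe \emph{critical} if, for some two stems in $F_v$, it is the first variable on which they clash.

\begin{lemma}\label{lem:group}
Each point $v$ owns at most $d$ critical probes. Moreover, for a set $P$ of variables:
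\begin{enumerate}
\item[(a)] if $P$ contains no hub of $v$, then $\sfn(F_v,P)\le|F_v|+1$;
\item[(b)] if $P$ contains all probes occurring in $F_v$, then $\sfn(F_v,P)\le|F_v|+2$;
\item[(c)] if $P$ contains all hubs and all critical probes occurring in $F_v$, then $\sfn(F_v,P)\le|F_v|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Read each stem as a string of signs along the list. The prefix tree of these strings has at most $d$ leaves, hence fewer than $d$ branching nodes. Every critical probe is the next variable at some branching node. This proves the first statement.

For $f\colon P\to\{0,1\}$, let $U(f)$ be the set of clauses in $F_v$ whose stem is not satisfied by $f$. If $U(f)$ is nonempty, its member $c_{v,i}$ with the largest index determines $f$ on the variables of $P$ in that stem. It therefore determines which clauses of smaller index belong to $U(f)$. So $U(f)$ takes at most $|F_v|+1$ values.

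In case (a), $U(f)$ determines the subterm. In case (b), the subfunction is either identically false or the conjunction of the unassigned hub literals of the clauses in $U(f)$.

In case (c), no two stems in $U(f)$ clash: their first clash would be on an assigned variable, and one of them would be satisfied. These stems thus form a chain under inclusion. As all hubs are assigned, the clauses of $F_v[f]$ also form a chain. Hence $F_v[f]$ is empty or equivalent to its smallest clause, for which there are at most $|F_v|$ possibilities.
\end{proof}

In case (c) there may be exponentially many subterms, which is the source of the separation.

\begin{theorem}\label{th:upper}
Every $F\in\CNF(\cH)$ has OBDD size $O(\size(F)^{12})$, with an absolute implied constant.
\end{theorem}

\begin{proof}
We use different orderings according to whether $\size(F)<L$.

\begin{claim}
If $\size(F)<L$, some ordering has $\sfn(F,P)\le16(|F|+2)$ for all its prefixes $P$.
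\end{claim}
\begin{proof}[Proof of Claim]
Every wire lacks an inner variable. What remains of a wire is therefore a union of paths, each containing at most one hub or probe. Call such a path a \emph{tail} of that hub or probe.

Process the points one at a time. For a point $v$, list first the probes it owns and then its hubs. Follow each of these variables immediately by the inner variables of its tails, one tail at a time, moving away from it. At the end, list the remaining paths one at a time in path order.

The boundary of any prefix in $W$ has at most two elements, so $W$ contributes a factor of at most $8$ by~\eqref{eq:boundary}. The sets $F_v$ that are fully assigned contribute a factor of at most $2$ together, and the untouched ones contribute $1$. At most one $F_v$ remains, and Lemma~\ref{lem:group}(a) or (b) applies to it.
\end{proof}

\begin{claim}
Some ordering has $\sfn(F,P)\le L^{11}$ for all its prefixes $P$.
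\end{claim}
\begin{proof}[Proof of Claim]
We bisect the cube recursively. Consider a subcube $Q$ with $j<d$ fixed coordinates. At most $d|Q|$ critical probes have both owner and home in $Q$. For each of them, owner and home differ in at most $2q$ of the $d-j$ free coordinates. Choose a free coordinate that separates owner from home for the fewest of these probes, and let $S(Q)$ be the set of probes it separates. Since $d/(d-j)\le j+1$, averaging gives
\begin{equation}\label{eq:split}
|S(Q)|\le\frac{2qd|Q|}{d-j}\le2qn(j+1)2^{-j}.
\end{equation}
This coordinate splits $Q$ into halves $Q_0$ and $Q_1$, on which we recurse.

Define the sequence $\lambda(Q)$ to be $S(Q)$ in any order, followed by $\lambda(Q_0)$ and $\lambda(Q_1)$. For a single point $u$, the sequence $\lambda(u)$ begins with the hubs of $u$. It then goes through the probes of $G_q$ with home $u$. For each, it lists the probe, unless it belongs to some $S(Q)$, and then the inner variables of its wires, one wire at a time, starting from the probe. Our ordering is $\lambda(\{0,1\}^d)$ with the variables outside $F$ omitted. Let $P$ be a prefix.

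The owner and home of a critical probe are distinct, so the probe belongs to exactly one $S(Q)$, and that $Q$ contains both points. In particular, all critical probes owned by $v$ precede all hubs of $v$. The hubs of each point are consecutive, so Lemma~\ref{lem:group}(a) or (c) applies to every $F_v$ but at most one. For that one we use the bound $2^d$. The long clauses together contribute at most $(d+1)^n2^d$.

It remains to bound the boundary of $P$ in $W$. Call $Q$ \emph{current} if $\lambda(Q)$ contains the last variable of $P$. There is at most one current subcube for each $j$. If $Q$ is not current and $P$ meets $\lambda(Q)$, then $P$ contains all of $\lambda(Q)$, and with it every wire ending at a hub of a point in $Q$. So the boundary contains only probes in $S(Q)$ for current $Q$, hubs of the current point, at most one further probe, and at most one inner variable. By~\eqref{eq:split} its size is at most
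\[
2qn\sum_{j\ge0}(j+1)2^{-j}+d+2=8qn+d+2.
\]
Using~\eqref{eq:boundary}, $\log(d+1)\le2q$, and $2d+3\le qn$, we obtain
\[
\sfn(F,P)\le2^{8qn+d+3}(d+1)^n2^d\le2^{11qn}=L^{11}.\qedhere
\]
\end{proof}

If $\size(F)<L$, the first claim gives an OBDD of size $O(\size(F)^2)$. Otherwise the second gives one of size at most $L^{11}|\var(F)|+2\le\size(F)^{12}+2$.
\end{proof}

\subsection{Many Subterms and No Blind Orderings}\label{sect:lower}

The upper bound used cuts that separate few of the pairs selected by the signs. When all near pairs count, no such cuts exist.

\begin{lemma}\label{lem:cube}
If $A$ is a set of $n/2$ points, there are $n/4$ pairwise disjoint near pairs $(v,u)$ with $v\in A$ and $u\notin A$.
\end{lemma}

\begin{proof}
Otherwise a maximal family of such pairs leaves unmatched sets $A'\subseteq A$ and $B'\subseteq\{0,1\}^d\setminus A$, each of size more than $n/4$, with no near pair between them. Let $g(z)$ be the Hamming distance from $z$ to $A'$. Changing one coordinate changes $g$ by at most $1$. By the bounded differences inequality~\cite{McD89}, for uniform $z$ each of the events $g(z)\le\mathbb{E}g-q$ and $g(z)\ge\mathbb{E}g+q$ has probability at most $e^{-2q^2/d}=e^{-2}<1/4$. Since $g$ vanishes on $A'$, the first bound gives $\mathbb{E}g<q$. The second then gives $z\in B'$ with $g(z)<2q$, a contradiction.
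\end{proof}

\begin{lemma}\label{lem:types}
For every ordering of the variables of $G_q$ there are a prefix $P$ and $n/8$ pairwise disjoint near pairs $(v,u)$, each with a set $I_v$ of $d/4$ rows, such that one of the following holds for all the pairs:
\begin{enumerate}
\item[(A)] $x_{v,i}\in P$ and $y_{v,i,u}\notin P$ for all $i\in I_v$;
\item[(B)] $y_{v,i,u}\in P$ for all $i\in I_v$, and at least $d/4$ hubs of $u$ lie outside $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a point \emph{open} for a prefix if at least $d/2$ of its hubs lie in the prefix. Adding a variable opens at most one point, so some prefix $P$ has exactly $n/2$ open points. Lemma~\ref{lem:cube} gives $n/4$ disjoint near pairs $(v,u)$ with $v$ open and $u$ not open. For each pair, take $d/2$ rows $i$ with $x_{v,i}\in P$. Either $d/4$ of the corresponding probes $y_{v,i,u}$ lie outside $P$, which gives (A), or $d/4$ lie inside, which gives (B). One alternative holds for at least half of the pairs.
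\end{proof}

\begin{theorem}\label{th:lower}
Let $N$ be the number of edges of $G_q$.
\begin{enumerate}
\item The monotone signing of $G_q$ has subterm width at least $N^{q/64}$.
\item For any orderings $\sigma_1,\dots,\sigma_\ell$, where $1\le\ell\le n/8$, there is one signing of $G_q$ whose $\sigma_j$-OBDDs have size at least $N^{q/(128\ell)}$ for every $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=nd/32$, so that $2^m=L^{q/32}\ge N^{q/64}$ by~\eqref{eq:size}. For each ordering, fix a prefix and pairs as in Lemma~\ref{lem:types}, and say that it has type (A) or (B) accordingly. Call a signing \emph{mild} if negative literals occur only on probes in long clauses, at most one per clause.

\begin{claim}
If an ordering has type (B) with prefix $P$, then $\sfn(F,P)\ge2^m$ for every mild signing $F$.
\end{claim}
\begin{proof}[Proof of Claim]
For each pair $(v,u)$, match the probes $y_{v,i,u}$ with $i\in I_v$ to distinct hubs of $u$ outside $P$. This selects $m$ vertex disjoint wires, each leading from $P$ to its complement. On the $r$th wire choose a clause $\{a_r,b_r\}$ with $a_r\in P$ and $b_r\notin P$. Set all variables other than the $a_r$ and $b_r$ to $1$.

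A long clause contains at least $d\ge4$ probes of row $1$. At most one of them is unassigned and at most one is negated, so the clause is satisfied. A wire clause contains an inner variable, so it is satisfied unless it lies on a selected wire. On the $r$th selected wire only $a_r$ and $b_r$ are unassigned. Hence the restricted formula is $\bigwedge_r(a_r\vee b_r)$, which has $2^m$ subfunctions at $P$.
\end{proof}

For the first statement, let $F^+$ be the monotone signing. The claim handles type (B), so consider an ordering of type (A) with prefix $P$. Call the $m$ hubs $x_{v,i}$ with $i\in I_v$ \emph{selected}. Let $f$ range over the $2^m$ assignments to $P$ that set probes to $0$ and set inner variables and unselected hubs to $1$.

For a selected hub $x_{v,i}$, let $r_{v,i}$ be the clause consisting of the probes of $c_{v,i}$ outside $P$. These clauses are pairwise distinct, because $r_{v,i}$ contains a probe with owner $v$ and row $i$, and none with another owner or a larger row. Any other clause of $F^+$ that $f$ leaves unsatisfied retains a hub or an inner variable. Consequently $r_{v,i}\in F^+[f]$ if and only if $f(x_{v,i})=0$. This gives $2^m$ distinct subterms.

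For the second statement, put $h=\lfloor n/(8\ell)\rfloor\ge n/(16\ell)$. For each $\sigma_j$ of type (A), keep $h$ of its pairs $(v,u)$, in such a way that no first component $v$ is kept for two orderings. A greedy choice succeeds, since $\ell h\le n/8$. For every kept pair and every $i\in I_v$, negate the occurrence of $y_{v,i,u}$ in $c_{v,i}$. Leave all other occurrences positive. The resulting signing $F$ is mild, so the claim handles the orderings of type (B).

Let $\sigma_j$ have type (A) and prefix $P$. Select the hubs $x_{v,i}$ and probes $y_{v,i,u}$ for which $(v,u)$ is kept for $\sigma_j$ and $i\in I_v$. Set inner variables and unselected hubs to $1$, and unselected probes to $0$. The clauses that remain are
\[
x_{v,i}\ \vee\ \neg y_{v,i,u}\ \vee\bigvee_{i'\in I_v,\ i'<i}y_{v,i',u}
\qquad\text{for $(v,u)$ kept for $\sigma_j$ and $i\in I_v$.}
\]
Their hubs lie in $P$ and their probes lie outside $P$. Setting $y_{v,i,u}$ to $1$ and all other selected probes to $0$ reduces this formula to $x_{v,i}$. Thus distinct assignments to the selected hubs give distinct subfunctions, and
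\[
\sfn(F,P)\ge2^{hd/4}\ge L^{q/(64\ell)}\ge N^{q/(128\ell)}.\qedhere
\]
\end{proof}

\begin{corollary}
The class $\cH$ is hereditary and $\CNF(\cH)$ has polynomial OBDD size, but $\CNF(\cH)$ does not have few subterms and $\cH$ does not have blind orderings.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:upper} with Theorem~\ref{th:lower} for $\ell=1$, noting that $q=\Theta(\sqrt{\log\log N})$ by~\eqref{eq:size}.
\end{proof}

For the graphs $G_q$ and $\ell=1$, the exponents in Theorem~\ref{th:lower} are optimal up to a constant factor. List all hubs first, and then each probe followed by its wires. The boundary in the wire clauses has size at most $nd+2$, and there are $nd$ long clauses. Under this one ordering, every signing therefore has at most $2^{2nd+3}=N^{O(q)}$ subterms at each prefix.

\section{Conclusion}\label{sect:concl}

For hereditary classes of bounded clause size, few subterms describes polynomial OBDD size exactly, and the incidence graph supplies a good ordering. With unbounded clause size both statements fail: the graph can guarantee that a good ordering exists without determining one.

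Our example depends on nested clauses, and hence on large complete bipartite subgraphs. We do not know whether Theorem~\ref{th:bounded}, with incidence pathwidth in place of primal pathwidth, extends to all hereditary classes that exclude a fixed complete bipartite graph. We also do not know how large the separation can be. In particular, it is open whether polynomial OBDD size over a hereditary class always implies quasipolynomial subterm width.

\begin{thebibliography}{99}

\bibitem{ACMS20}
A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart.
Connecting Knowledge Compilation Classes and Width Parameters.
\emph{Theory Comput. Syst.}, 64(5):861--914, 2020.

\bibitem{BS14}
S.~Bova and F.~Slivovsky.
On Compiling Structured CNFs to OBDDs.
arXiv:1411.5494, 2014.

\bibitem{C17}
F.~Capelli.
Understanding the Complexity of \#SAT Using Knowledge Compilation.
In \emph{LICS}, 2017.

\bibitem{FHL08}
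U.~Feige, M.~Hajiaghayi, and J.~R.~Lee.
Improved Approximation Algorithms for Minimum Weight Vertex Separators.
\emph{SIAM J. Comput.}, 38(2):629--657, 2008.

\bibitem{FPV05}
A.~Ferrara, G.~Pan, and M.~Vardi.
Treewidth in Verification: Local vs.\ Global.
In \emph{LPAR}, 2005.

\bibitem{K92}
N.~G.~Kinnersley.
The Vertex Separation Number of a Graph Equals Its Path-Width.
\emph{Inf. Process. Lett.}, 42(6):345--350, 1992.

\bibitem{KO04}
D.~K\"uhn and D.~Osthus.
Every Graph of Sufficiently Large Average Degree Contains a $C_4$-Free Subgraph of Large Average Degree.
\emph{Combinatorica}, 24(1):155--162, 2004.

\bibitem{KLT22}
T.~C.~Kwok, L.~C.~Lau, and K.~C.~Tung.
Cheeger Inequalities for Vertex Expansion and Reweighted Eigenvalues.
In \emph{FOCS}, 2022.

\bibitem{LRT79}
R.~J.~Lipton, D.~J.~Rose, and R.~E.~Tarjan.
Generalized Nested Dissection.
\emph{SIAM J. Numer. Anal.}, 16(2):346--358, 1979.

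\bibitem{M11}
D.~Marx.
Tractable Structures for Constraint Satisfaction with Truth Tables.
\emph{Theory Comput. Syst.}, 48(3):444--464, 2011.

\bibitem{McD89}
C.~McDiarmid.
On the Method of Bounded Differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{R14}
I.~Razgon.
On OBDDs for CNFs of Bounded Treewidth.
In \emph{KR}, 2014.

\bibitem{R17}
I.~Razgon.
On Oblivious Branching Programs with Bounded Repetition that Cannot Efficiently Compute CNFs of Bounded Treewidth.
\emph{Theory Comput. Syst.}, 61(3):755--776, 2017.

\bibitem{R21}
I.~Razgon.
Classification of OBDD Size for Monotone 2-CNFs.
arXiv:2103.09115, 2021.

\bibitem{W00}
I.~Wegener.
\emph{Branching Programs and Binary Decision Diagrams}.
SIAM, 2000.

\end{thebibliography}
\end{document}
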